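# Scale-Free and Group-Conditional Online Calibration at Every Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Online conformal prediction can protect $k$ overlapping groups without a learning rate, at a cost logarithmic in $k$. Its guarantees still depend on the scale of the non-conformity score, through a bound, a growth condition, a smoothness condition or a grid. We show that group-conditional *calibration* needs none of these.

We give a polynomial-time algorithm that only compares scores and forecasts the coverage of the interval of each radius. On every stream of $T$ real scores, for every group $j$, and uniformly over all fixed radii, average forecast coverage and realized coverage differ by $O(\log^3 T\sqrt{\log(kT)/T_j})$, where $T_j$ is the size of the group. This is optimal in the worst case up to powers of $\log T$. The algorithm also draws nested intervals. Their expected average regret against each group's best fixed radius obeys the same bound, at every level and under every monotone rescaling of the pinball loss to $[0,1]$. These intervals are not guaranteed long-run $1-\alpha$ coverage.

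Fair betting cannot certify our calibration guarantee, because even the true conditional distribution can violate it. For general outcomes, binary groups and forecasters that resample past outcomes, we prove a dichotomy. Small constant error takes $O(\log k)$ rounds if the events being forecast have finite VC dimension, and $e^{\Omega(k)}$ rounds otherwise.

## 1 Introduction

A hospital that predicts length of stay faces many questions about its own errors. One planner asks how likely a prediction is to be right within a day, and another asks about a week. The answers should be reliable for each patient group, and they should stay reliable when the population changes.

Online conformal prediction (OCP) provides such guarantees without exchangeability [11]. Recently, Bharti, Pal, Teneggi and Sulam [4] introduced POGO, which covers each of $k$ overlapping groups at a target level and has no learning rate. Its error on a group of size $T_j$ is of order $\sqrt{\log(kT)/T_j}$. They ask whether their theory extends to calibration.

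One choice remains in this parameter-free theory, namely the *scale* of the score. Split conformal prediction returns the same sets after any strictly increasing transformation of the score. POGO does not, and its analysis assumes $S_t\le Dt^q$. For calibration the difficulty is more basic. Being right at every radius means passing a test for every real threshold. Thresholds have infinite Littlestone dimension, and the uniform martingale law of large numbers fails for them [22]. This suggests that a grid or a smoothness assumption is unavoidable.

**Contributions.** We show that it is avoidable.

1. We introduce **R**anks for **O**nline **G**r**o**up calibration (ROGO), a polynomial-time algorithm with no tuning parameter that uses the scores only through their order. It is calibrated on every group at every real threshold, with no assumption on the scores. Its rate matches POGO's dependence on $T_j$ and $k$ up to powers of $\log T$, and is optimal in the worst case up to such powers (Theorem 4.1(i), Proposition 4.2).

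2. The same run yields random nested intervals that compete, in expectation, with each group's best fixed radius. This holds simultaneously for all levels and all bounded monotone rescalings of the score (Theorem 4.1(ii)).

3. For general outcomes and binary groups, we determine when resampling past outcomes achieves a logarithmic dependence on $k$. Although the stream is adversarial, the answer is given by VC dimension rather than Littlestone dimension (Theorem 5.1).

### 1.1 Related Work

**Group-conditional OCP.** Gupta et al. [14] and Bastani et al. [2] obtain multivalid coverage for bounded scores, using discretization and smoothness. Ramalingam et al. [23] use gradient descent and assume bounded scores. POGO [4], which builds on the portfolio method of Liu et al. [19], allows polynomial growth. These works fix a level and adapt the radius. We fix each radius and forecast its level, so our guarantee complements theirs.

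**Calibration and simultaneous regret.** Our criterion is marginal calibration in the sense of Gneiting et al. [12], imposed on every group. Equivalently, it is multiaccuracy [15] for every threshold event. The closest earlier guarantee follows from Noarov et al. [21], whose unbiased vector forecasts handle any fixed finite grid of thresholds. Farina and Perdomo [9] treat bounded scalar outcomes through finitely many moments. Kim et al. [16] give quantile forecasts with low regret for all sufficiently smooth proper losses. Their comparators are richer than ours, while our losses may be discontinuous. We know of no earlier bound that holds uniformly over all real thresholds on arbitrary streams and has subexponential dependence on $k$. Mineiro and Howard [20] face the same obstruction [22] when estimating CDFs, and obtain convergence under smoothness.

**Techniques.** Paying for one-step losses with information, and turning the resulting inequality into an optimization step, follows the information-ratio method [18, 24]. Our tree is maintained by the logarithmic method of Bentley and Saxe [3]. Combining many stakes with quadratic offsets is standard in second-order online learning [17].

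## 2 Problem Setting

At time $t$ we see features $X_t$ and a point prediction $\hat Y_t$. We issue a forecast and then see the score $S_t=|Y_t-\hat Y_t|$. Any other real-valued score may be used instead. The interval of radius $z$ around $\hat Y_t$ covers $Y_t$ exactly when
$$y_t(z):=\mathbf 1\{S_t\le z\}$$
equals one. There are $k$ groups $c_j:\mathcal X\to[0,1]$, with sizes $T_j=\sum_{t\le T}c_j(X_t)$. A group is *binary* if it takes values in $\{0,1\}$. The stream is arbitrary and may react to our forecasts.

**Group-conditional calibration.** A forecast is a nondecreasing function $F_t:\mathbb R\to[0,1]$, where $F_t(z)$ is the claimed coverage of radius $z$. For $T_j>0$, define
$$\mathsf{Cal}_T(j)=\sup_{z\in\mathbb R}\Big|\frac1{T_j}\sum_{t=1}^Tc_j(X_t)\big(F_t(z)-y_t(z)\big)\Big|.$$
Because of the supremum, the radius may be chosen in hindsight, separately for each group.

**Scale-free regret.** Calibration alone does not make a forecast informative. For $\alpha\in(0,1)$ and nondecreasing $g:[-\infty,\infty]\to[0,1]$, let
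$$\ell_{\alpha,g}(\tau,S)=\max\{(1-\alpha)(g(S)-g(\tau)),\ \alpha(g(\tau)-g(S))\}.$$
This is the pinball loss on the scale $g$. Up to normalization and regularity conditions, these are the bounded consistent scoring functions for a quantile [8]. The radii $-\infty$ and $+\infty$ denote the empty set and the whole line. For random radii $\tau_t^\alpha$, define
$$\mathsf{Reg}_T(j)=\sup_{\alpha,g,r}\frac1{T_j}\sum_{t=1}^Tc_j(X_t)\big(\mathbb E\,\ell_{\alpha,g}(\tau_t^\alpha,S_t)-\ell_{\alpha,g}(r,S_t)\big).$$
Here $r$ ranges over fixed radii. The expectation is over the draw of $\tau^\alpha_t$ alone, with $S_t$ held fixed.

## 3 Marginal Calibration and the Limits of Betting

POGO's proof shows that a large error would make some bettor rich, and then bounds the total wealth. No wealth process built from fair bets can play this role for $\mathsf{Cal}_T$. The following is a version of the known obstruction [20, 22].

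Let $S_0=0$ and $S_t=S_{t-1}+\xi_t3^{-t}$, where the $\xi_t$ are independent fair bits. Let $F_t$ be the true conditional CDF of $S_t$. At $z=S_T$ we have $y_t(z)=1$ and $F_t(z)=(1+\xi_t)/2$ for all $t\le T$. The average error at this threshold therefore tends to $1/4$ in absolute value. Yet any nonnegative wealth obtained from fair bets against $F_t$ is a martingale, and stays bounded almost surely.

For the single group $c\equiv1$, an untruthful forecast does succeed. If $F_t=y_{t-1}$, the errors telescope and $\mathsf{Cal}_T\le1/T$. With overlapping groups, however, each group wants a different previous score to be repeated. The difficulty is to reconcile these demands without enumerating all intersections.

## 4 Group-Conditional Calibration via Ranks

Past scores cut the line into cells, and a new score may split one cell in two. Treating cells as experts fails because a threshold can be affected by a split in every round. We instead charge for a split only to the extent that its two sides need *different corrections*. We measure that difference by mutual information.

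### 4.1 Online Group Calibration via ROGO

ROGO restarts on consecutive epochs of lengths $n=2^L$, for $L=2,3,\dots$. We describe one epoch and number its rounds $1,\dots,n$.

**Cells and actions.** Let $\mathcal P_t$ be the partition of $\mathbb R$ into left-closed, right-open intervals determined by $S_1,\dots,S_t$, with $\mathcal P_0=\{\mathbb R\}$. An action at time $t$ is a list $Q=(Q_1,\dots,Q_n)$ of nondecreasing functions $\mathbb R\to[0,1]$. They must be constant on the cells of $\mathcal P_{t-1}$ and satisfy $Q_1\ge\dots\ge Q_n$. The function $Q_m$ is the CDF of the radius used at level $m/n$.

**Tests.** For $q\in[0,1]^n$ with mean $\bar q$, and $y\in\{0,1\}$, consider the $2n+2$ payoffs
$$u_\pm(q,y)=\pm(\bar q-y),\qquad u_{m,b}(q,y)=(q_m-b)\Big(\frac mn-y\Big)-\frac1n,$$
where $m\in[n]$ and $b\in\{0,1\}$. A test $i=(j,u,\lambda)$ consists of a group, a payoff and a number $\lambda\in\{1,2^{-1},\dots,2^{-L}\}$. There are $N=k(2n+2)(L+1)$ tests. Writing $\gamma_{t,i}=\lambda c_j(X_t)$ for the stake and $Q^{(t)}$ for the action at time $t$, set
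$$e_t(i,z)=\sum_{s\le t}\Big[\gamma_{s,i}\,u\big(Q^{(s)}(z),y_s(z)\big)-\gamma_{s,i}^2\Big].$$
As a function of $z$, this is constant on the cells of $\mathcal P_t$.

**A tree of intervals.** We maintain a binary tree $\mathcal T_t$ with root $\mathbb R$ and leaves $\mathcal P_t$. Each internal node is an interval partitioned by its two children. The tree $\mathcal T_0$ is the root alone.

For $t\ge1$, let $2^a$ be the largest power of two dividing $t$. Start from $\mathcal T_{t-2^a}$. Under each leaf, attach a balanced binary tree, chosen by a fixed rule, on the cells of $\mathcal P_t$ inside that leaf. There are at most $2^a+1$ such cells, so this adds depth at most $a+1$. The binary expansions of $t$ and $t-1$ give two facts:

- $\mathcal T_t$ has depth at most $L^2$, at most $n$ internal nodes and at most $2n$ edges.
- $\mathcal T_{t-2^a}$ is a subtree of $\mathcal T_{t-1}$.

We write $(C,A)$ for an edge from a parent $C$ to a child $A$.

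**The potential.** Let $\nu$ be the joint law of a test $I\in[N]$ and a cell $G_t\in\mathcal P_t$. For $s\le t$, let $G_s$ be the cell of $\mathcal P_s$ containing $G_t$. Write $H$ for entropy and $\mathrm{MI}$ for mutual information, in nats. For a node $C$, put
$$w(C)=\nu(G_t\subseteq C),\qquad J(C)=w(C)\,\mathrm{MI}(I;G_t\mid G_t\subseteq C),$$
with $J(C)=0$ if $w(C)=0$. Let $\delta=n^{-2}$ and $f(x,p)=x\big(2+\ln\frac{p}{\delta^3x^2}\big)$. Define
$$R_t(\nu)=21L^3H(I\mid G_t)+40L^2\sum_{a=0}^LH\big(I\mid G_{2^a\lfloor t/2^a\rfloor}\big)+\sum_{(C,A)\in\mathcal T_t}f\big(J(C)+\delta,\,w(A)+\delta\big),\tag{1}$$
$$\Phi_t=\max_\nu\big\{\mathbb E_\nu\, e_t(I,G_t)+65L^2R_t(\nu)\big\}.\tag{2}$$
Given the past and $X_t$, the value $\Phi_t$ depends only on the action $Q$ and on the *position* $o$ of $S_t$ among the earlier scores, including ties. There are at most $2t-1$ positions. We write $\Phi_t(Q,o)$ for this value.

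> **Algorithm 1: ROGO (one epoch of length $n$)**
>
> **for** $t=1,\dots,n$ **do**
> 1. Observe $c_1(X_t),\dots,c_k(X_t)$.
> 2. Choose an action $Q^{(t)}$ that minimizes $\max_o\Phi_t(Q,o)$ to within $1/n$.
> 3. Forecast $F_t=\frac1n\sum_mQ^{(t)}_m$.
> 4. Draw $V$ uniformly from $(0,1)$. For each $\alpha$, output $\tau_t^\alpha=\inf\{z:Q^{(t)}_{\lceil n(1-\alpha)\rceil}(z)\ge V\}$.
> 5. Observe $S_t$ and update $\mathcal P_t$, $\mathcal T_t$ and $e_t$.

The forecast $F_t$ is deterministic. It is the CDF of a distribution on past scores and $\pm\infty$. The radii are nested in $\alpha$, and the draws $V$ do not affect later computations.

**Theorem 4.1** (ROGO guarantee). *There is an absolute constant $K$ for which the following holds. Let*
$$U_T(k)=K\ln^6(2T)\ln(2kT).$$
*For every stream of real scores, every $T\ge1$ and every group with $T_j>0$, ROGO satisfies*
$$\text{(i)}\ \ \mathsf{Cal}_T(j)\le\sqrt{U_T(k)/T_j},\qquad\qquad\text{(ii)}\ \ \mathsf{Reg}_T(j)\le\sqrt{U_T(k)/T_j}.$$
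*It accesses scores only through comparisons, and round $t$ takes time polynomial in $k$ and $t$.*

Table 1 compares this with earlier guarantees. The notation $\tilde O$ hides logarithmic factors in $k$ and $T$, and also in $D$ or $M$ where these appear.

| Method | Restriction | What is controlled on group $j$ | Rate |
|---|---|---|---|
| POGO [4] | $S_t\le Dt^q$, $q$ fixed | coverage at one level | $\tilde O(T_j^{-1/2})$ |
| Vector forecasts [21] | $M$ fixed thresholds | calibration on the grid | $\tilde O(T_j^{-1/2})$ |
| All intersections (Sec. 4.2) | binary groups | calibration at all thresholds | $2^k/T_j$ |
| ROGO | none | calibration at all thresholds, regret on all bounded scales | $\tilde O(T_j^{-1/2})$ |

Table 1: Guarantees for $k$ overlapping groups.

### 4.2 Alternative Approaches and Limits

**Intersections and grids.** For binary groups, one can repeat the last score that had the same membership vector, in the spirit of Mondrian prediction [26]. Telescoping gives $\mathsf{Cal}_T(j)\le2^k/T_j$. This is excellent for a few groups and vacuous once $k\ge\log_2T$. A fixed grid avoids the exponential cost, but says nothing about a stream that stays between two adjacent grid points.

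**Optimality.** A standard orthogonality argument shows that the worst-case rate in Theorem 4.1(i) can be improved only by powers of $\ln T$.

**Proposition 4.2.** *Let $m$ be a power of two, $d\ge1$, $T=dm$ and $k=(2m)^d$. For every deterministic forecaster there is a stream with $k$ binary groups and scores in $\{0,1\}$ on which some group satisfies*
$$\mathsf{Cal}_T(j)\ge\frac14\sqrt{\frac{\ln k}{T_j\ln(2T)}}.$$

**Coverage at a fixed level.** Theorem 4.1 does not give the radii $\tau_t^\alpha$ long-run coverage $1-\alpha$. On a strictly increasing stream, a past score never covers the next one. If the whole population is a group, part (i) at $z=S_T$ shows that the average mass placed at $+\infty$ vanishes. A user who needs long-run coverage on such streams should use a method such as POGO.

## 5 General Outcomes

Theorem 4.1 shows that infinite Littlestone dimension is no obstacle on the line. We now identify the obstacle in general.

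Let outcomes lie in any set $\mathcal Y$, and let $\mathcal A$ be a family of subsets of $\mathcal Y$, such as boxes, balls or halfspaces. A *resampling forecaster* deterministically chooses weights $w_{ts}\ge0$ with $\sum_{s<t}w_{ts}\le1$ before seeing $Y_t$. It then forecasts
$$\mu_t(A)=\sum_{s<t}w_{ts}\mathbf 1\{Y_s\in A\}.$$
Its error is
$$\mathsf{Err}_T=\max_j\sup_{A\in\mathcal A}\Big|\sum_{t\le T}c_j(X_t)\big(\mu_t(A)-\mathbf 1\{Y_t\in A\}\big)\Big|.$$
The *dual VC dimension* of $\mathcal A$ is the VC dimension of the sets $\{A\in\mathcal A:y\in A\}$, for $y\in\mathcal Y$. It is smaller than $2^{\mathrm{VC}(\mathcal A)+1}$ [1].

**Theorem 5.1** (Dichotomy for resampling). *Consider $k\ge2$ binary groups.*

*(i) Suppose $\mathcal A$ has finite VC dimension, and let $d\ge1$ bound its dual VC dimension. For every $\varepsilon\in(0,1)$ and $T\ge e^{Kd/\varepsilon^2}\ln k$, some resampling forecaster has $\mathsf{Err}_T\le\varepsilon T$ on every stream. Here $K$ is an absolute constant.*

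*(ii) Suppose $\mathcal A$ has infinite VC dimension and $T\le e^{\lfloor k/2\rfloor/16}$. Then there is a stream on which every resampling forecaster has $\mathsf{Err}_T\ge T/8$.*

The forecaster in (i) averages the intersection method over small random sets of groups. It depends on $T$ and $\varepsilon$, and we do not claim that it is efficient or adapts to group size.

## 6 Conclusion

Group-conditional calibration at every real threshold is possible on arbitrary streams, from ranks alone, at a nearly optimal rate for each group. It is compatible with group-wise regret guarantees on every bounded scale.

Several questions remain. Our constants and logarithmic factors are large, and ROGO solves a convex program in each round, so a lighter algorithm would be valuable. We do not know whether the error can adapt to small tail probabilities, as POGO's adapts to small $\alpha$. Nor do we know whether the dependence on $1/\varepsilon$ in Theorem 5.1(i) can be made polynomial.

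## References

[1] P. Assouad. Densité et dimension. *Annales de l'Institut Fourier*, 1983.

[2] O. Bastani, V. Gupta, C. Jung, G. Noarov, R. Ramalingam, and A. Roth. Practical adversarial multivalid conformal prediction. *NeurIPS*, 2022.

[3] J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1980.

[4] B. Bharti, A. Pal, J. Teneggi, and J. Sulam. Parameter-free and group conditional online conformal prediction. arXiv:2606.00419, 2026.

[5] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[6] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 2006.

[7] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[8] W. Ehm, T. Gneiting, A. Jordan, and F. Krüger. Of quantiles and expectiles: consistent scoring functions, Choquet representations and forecast rankings. *JRSS B*, 2016.

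[9] G. Farina and J. C. Perdomo. Defensive generation. arXiv:2602.21390, 2026.

[10] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.

[11] I. Gibbs and E. Candès. Adaptive conformal inference under distribution shift. *NeurIPS*, 2021.

[12] T. Gneiting, F. Balabdaoui, and A. E. Raftery. Probabilistic forecasts, calibration and sharpness. *JRSS B*, 2007.

[13] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[14] V. Gupta, C. Jung, G. Noarov, M. M. Pai, and A. Roth. Online multivalid learning: means, moments, and prediction intervals. *ITCS*, 2022.

[15] Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*, 2018.

[16] H. Kim, I. Gibbs, M. W. Mahoney, and R. J. Tibshirani. Online quantile omniprediction for proper losses. arXiv:2610.21342, 2026.

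[17] W. M. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. *COLT*, 2015.

[18] T. Lattimore and A. György. Mirror descent and the information ratio. *COLT*, 2021.

[19] T. Liu, E. Dobriban, and F. Orabona. Online conformal prediction via universal portfolio algorithms. arXiv:2602.03168, 2026.

[20] P. Mineiro and S. Howard. Time-uniform confidence bands for the CDF under nonstationarity. arXiv:2302.14248, 2023.

[21] G. Noarov, R. Ramalingam, A. Roth, and S. Xie. High-dimensional prediction for sequential decision making. arXiv:2310.17651, 2023.

[22] A. Rakhlin, K. Sridharan, and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields*, 2015.

[23] R. Ramalingam, S. Kiyani, and A. Roth. The relationship between no-regret learning and online conformal prediction. arXiv:2502.10947, 2025.

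[24] D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

[25] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.

[26] V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

## A Proofs

### A.1 Proof of Theorem 4.1

Fix an epoch, a round $t$, the past and $X_t$. A *scenario* $\xi$ is a joint law of $(O,I,G')$. Here $O$ is a position for $S_t$, $I$ is a test, and $G'$ is a cell of the partition $\mathcal P_t$ induced by $O$. Scenarios form a finite-dimensional simplex. We use the following notation, here and in Appendix B.

- $G$ is the cell of $\mathcal P_{t-1}$ containing $G'$, and $y$ is the value of $y_t$ on $G'$.
- $\nu$ is the law of $(I,G)$. The quantities $w$ and $J$ are computed from $\nu$.
- $\nu_O$ is the law of $(I,G')$ given $O$, and $w'$ is the law of $G$ given $O$. Thus $\mathbb Ew'=w$.

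Define
$$D=H(I\mid G)-H(I\mid G',O),\qquad s_A=\frac{w'(A)+\delta}{w(A)+\delta},\qquad h_A^2=\mathbb E(\sqrt{s_A}-1)^2,$$
$$\Gamma=D+\sum_{(C,A)\in\mathcal T_{t-1}}J(C)\,h_A^2.$$

**Step 1: one round.** Write $\gamma_i=\gamma_{t,i}$ and let $u_i$ be the payoff of test $i$. Put
$$\Pi(Q,\xi)=\mathbb E\big[e_{t-1}(I,G)+\gamma_Iu_I(Q(G),y)-\gamma_I^2+65L^2R_t(\nu_O)\big].$$
Then $\max_\xi\Pi(Q,\xi)=\max_o\Phi_t(Q,o)$. The function $\Pi$ is affine in $Q$. It is continuous and concave in $\xi$, since $\mathbb ER_t(\nu_O)$ is a sum of perspectives of continuous concave functions (Lemma B.2). Both domains are compact and convex, so the minimax theorem [25] gives $\min_Q\max_\xi\Pi=\max_\xi\min_Q\Pi$. It therefore suffices to respond to a fixed scenario.

Let $\rho_m(p)=\min\{1,\max\{0,np-m+1\}\}$. For a nondecreasing $F:\mathcal P_{t-1}\to[0,1]$, the list $Q_m=\rho_m\circ F$ is an action with mean $F$.

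We claim that $(\rho_m(p)-b)(m/n-p)\le1/n$. If the first factor is positive, then $p>(m-1)/n$. If it is negative, then $p<m/n$. The claim follows in both cases. Hence this action satisfies
$$\gamma_iu_i(Q(G),y)\le\psi_i(F(G))\,(F(G)-y),$$
where $\psi_i=\pm\gamma_i$ for the payoffs $u_\pm$, and $\psi_i=\gamma_i(\rho_m-b)$ for $u_{m,b}$. Each $\psi_i$ is continuous and nondecreasing, with $|\psi_i|\le\gamma_i\le1$.

Choose $F$ by Lemma B.5 and apply Lemma B.2. This gives
$$\Pi(Q,\xi)\le\mathbb E\,e_{t-1}(I,G)+65L^2\Gamma+\frac4n+65L^2\Big(R_{t-1}(\nu)-\Gamma+\frac{20L}n\Big)\le\Phi_{t-1}+\frac{4+1300L^3}n.$$
Including the optimization error, $\Phi_t\le\Phi_{t-1}+1305L^3/n$, whatever $S_t$ is.

**Step 2: one epoch.** Since $R_t\ge0$, we have $\max_{i,z}e_t(i,z)\le\Phi_t$. Also
$$\Phi_0=65L^2\big(21L^3+40L^2(L+1)\big)\ln N\le5265L^5\ln N.$$
Therefore $e_t(i,z)\le U:=6000L^5\ln N$ for all $t\le n$, $i$ and $z$.

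Fix a group $j$, a payoff $u$ and a threshold $z$, and let $n_j=\sum_{s\le t}c_j(X_s)$. Since $c_j^2\le c_j$,
$$\sum_{s\le t}c_j(X_s)\,u\big(Q^{(s)}(z),y_s(z)\big)\le\lambda n_j+U/\lambda\qquad\text{for every }\lambda\text{ in the grid}.$$
If $n_j>U$, some grid point lies between $\sqrt{U/n_j}$ and twice that number. If $n_j\le U$, the left side is at most $n_j\le\sqrt{Un_j}$, because $u\le1$. In both cases,
$$\sum_{s\le t}c_j(X_s)\,u\big(Q^{(s)}(z),y_s(z)\big)\le3\sqrt{Un_j}.\tag{3}$$
Taking $u=u_\pm$ bounds the cumulative calibration error within the epoch.

**Step 3: regret.** Consider the elementary loss [8]
$$\ell^z_\alpha(\tau,S)=(1-\alpha)\mathbf 1\{\tau\le z<S\}+\alpha\mathbf 1\{S\le z<\tau\}.$$
It equals $\alpha y+\mathbf 1\{\tau\le z\}(1-\alpha-y)$, where $y=\mathbf 1\{S\le z\}$. Put $m=\lceil n(1-\alpha)\rceil$ and $b=\mathbf 1\{r\le z\}$. Since $\mathbb P(\tau_s^\alpha\le z)=Q_m^{(s)}(z)$,
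$$\mathbb E\,\ell_\alpha^z(\tau_s^\alpha,S_s)-\ell_\alpha^z(r,S_s)=\big(Q^{(s)}_m(z)-b\big)\big(1-\alpha-y_s(z)\big)\le u_{m,b}\big(Q^{(s)}(z),y_s(z)\big)+\frac2n.$$
By (3), the cumulative regret of group $j$ under $\ell_\alpha^z$ is at most $3\sqrt{Un_j}+2n_j/n\le5\sqrt{Un_j}$.

Now fix $g$. Only its values at the scores, at $r$ and at $\pm\infty$ matter. For each consecutive pair $x<x'$ of these points, place mass $g(x')-g(x)$ at a real number $z\in[x,x')$. The total mass is at most one. On the relevant points, $\ell_{\alpha,g}$ is the integral of $\ell^z_\alpha$ against this measure. So the same regret bound holds for $\ell_{\alpha,g}$.

**Step 4: all epochs.** Every epoch begun by time $T$ has $2^L\le T+3$. There are thus $O(\ln 2T)$ of them, and each has $U=O(\ln^5(2T)\ln(2kT))$. Their counts $n_j$ sum to $T_j$. Summing the epoch bounds with the Cauchy–Schwarz inequality and dividing by $T_j$ proves (i) and (ii).

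**Running time.** Evaluating $\Phi_t(Q,o)$ means maximizing an explicit concave function over a simplex with at most $N(n+1)$ coordinates. The function $\max_o\Phi_t(Q,o)$ is convex in $Q$, and $Q$ ranges over an explicit polytope of dimension at most $n^2$. Both objectives are polynomially bounded. The ellipsoid method with approximate function values [13] solves these problems to inverse-polynomial accuracy in time polynomial in $N$ and $n$. They involve the scores only through their order. □

### A.2 Proof of Proposition 4.2

Divide time into $d$ blocks of length $m$. Choose a row of an $m\times m$ Hadamard matrix, or its negative, for each block. This gives $(2m)^d$ sign sequences. Each defines a group, consisting of its positive rounds. This family is closed under complements.

Let $S_t=1$ if $F_t(0)\ge1/2$, and $S_t=0$ otherwise. Every residual $F_t(0)-y_t(0)$ then has absolute value at least $1/2$. By Parseval's identity, each block has a signed row whose inner product with the residuals is at least $\sqrt m/2$.

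The corresponding group and its complement have cumulative errors that differ by at least $d\sqrt m/2$. One of them therefore has cumulative error at least $\sqrt{Td}/4$ in absolute value. Finally, $d\ge\ln k/\ln(2T)$ and $T\ge T_j$. □

### A.3 Proof of Theorem 5.1

We use two standard results.

- For a family of sets of VC dimension at most $d$, the expected largest deviation between probabilities and their empirical values on $m$ independent samples is $O(\sqrt{d/m})$ [7].
- For $k$ experts with gains in $[0,\ell]$ over $M$ rounds, exponential weights produces distributions whose total expected gain is at least that of the best expert minus $\ell\sqrt{M\ln k}$ ([10]; [5, Theorem 2.2]).

**(i)** Fix an integer $m$ and divide time into blocks of length $\ell=4^m$. At the start of a block, take a distribution $\pi$ on groups, to be specified below.

Imagine drawing $j_1,\dots,j_m$ independently from $\pi$. Let $\tilde Y_t$ be the outcome of the latest earlier round of the block that has the same memberships as round $t$ in these $m$ groups. If there is none, let $\tilde Y_t$ be a dummy symbol lying in no event. Forecast $\mu_t(A)=\mathbb P(\tilde Y_t\in A)$, where the probability is over the imagined draw. This is a deterministic resampling forecaster.

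Fix the stream. Let $E(j)\in[0,\ell]$ be the error of group $j$ on the block, maximized over $A$. Only finitely many traces of events matter, so this error is attained by an event $A_j$ with a sign $\sigma_j$. Neither depends on the draw. Put
$$\varphi_{t,x}(j)=\sigma_jc_j(X_t)\big(\mathbf 1\{x\in A_j\}-\mathbf 1\{Y_t\in A_j\}\big),\qquad\text{so that}\qquad E(j)=\mathbb E\sum_t\varphi_{t,\tilde Y_t}(j).$$
For a sampled group $j_r$, the sum telescopes within each of the at most $2^m$ membership patterns. Hence $\sum_t\varphi_{t,\tilde Y_t}(j_r)\le2^m$.

The sets $\{j:x\in A_j\}$, indexed by $x\in\mathcal Y$, have VC dimension at most $d$, and the dummy symbol contributes only the empty set. Apply uniform convergence separately where $\sigma_jc_j(X_t)=1$ and where it equals $-1$. For each $t$, this gives
$$\mathbb E\sup_x\Big[\sum_j\pi(j)\varphi_{t,x}(j)-\frac1m\sum_{r=1}^m\varphi_{t,x}(j_r)\Big]\le K_0\sqrt{d/m},$$
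with $K_0$ absolute. Substituting $x=\tilde Y_t$ and summing over the block,
$$\sum_j\pi(j)E(j)\le2^m+K_0\ell\sqrt{d/m}.$$

Now choose $\pi$ across blocks by exponential weights with gains $E(j)$. Bounding the last incomplete block by $\ell$, we obtain
$$\mathsf{Err}_T\le T\big(2^{-m}+K_0\sqrt{d/m}\big)+\sqrt{\ell T\ln k}+\ell.$$
A choice $m=O(d/\varepsilon^2)$ makes the first term at most $\varepsilon T/2$. The other two sum to at most $\varepsilon T/2$ once $T\ge16\cdot4^m\varepsilon^{-2}\ln k$.

**(ii)** Let $k'=\lfloor k/2\rfloor$. By Hoeffding's inequality, two random vectors in $\{0,1\}^{k'}$ agree in more than $3k'/4$ coordinates with probability at most $e^{-k'/8}$. A union bound gives $x_1,\dots,x_T$ that pairwise agree in at most $3k'/4$ coordinates.

Use the groups $\{t:x_{t,j}=b\}$, for $j\in[k']$ and $b\in\{0,1\}$. Let $Y_1,\dots,Y_T$ be distinct points shattered by $\mathcal A$. Test group $(j,b)$ on an event that contains exactly those $Y_t$ with $x_{t,j}=b$. Sum realized minus forecast coverage over $b$, and average over $j$. The result is
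$$\sum_t\Big(1-\sum_{s<t}w_{ts}\,\frac{|\{j:x_{s,j}=x_{t,j}\}|}{k'}\Big)\ge\frac T4.$$
Hence some group has error at least $T/8$. □

## B Useful Lemmas and Inequalities

We keep the notation of Appendix A.1. We use that conditioning reduces entropy, and Pinsker's inequality $\|p-q\|_1^2\le2\,\mathrm{KL}(p\|q)$ [6]. In this appendix $g$ denotes a cell of $\mathcal P_{t-1}$.

### B.1 The decrease of the regularizer

Mutual information with a cell is at most $\ln(n+1)$. The arguments of $f$ in (1) therefore lie in $[\delta,1/\delta]\times[\delta,2]$.

**Lemma B.1.** *On this rectangle, $0\le\partial_xf\le10L$ and $0\le f(x,p)\le10Lx$. Moreover,*
$$f(x',p')\le f(x,p)+\partial_xf(x,p)(x'-x)+\frac xp(p'-p)-x\big(\sqrt{p'/p}-1\big)^2.$$

*Proof.* We have $\partial_xf=\ln\frac p{\delta^3x^2}\in[0,\ln(2n^{10})]$ and $f=x(2+\partial_xf)$. Since $2+\ln(2n^{10})\le10L$, the first two claims follow.

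Put $a=x'/x$ and $s=p'/p$. The tangent plane at $(x,p)$ exceeds $f(x',p')$ by exactly
$$x\big[1+s-2a+2a\ln(a/\sqrt s)\big].$$
Since $a\ln(a/\sqrt s)\ge a-\sqrt s$, this is at least $x(\sqrt s-1)^2$. □

**Lemma B.2.** *Each $R_t$ is nonnegative, continuous and concave. For every scenario,*
$$\mathbb E\,R_t(\nu_O)\le R_{t-1}(\nu)-\Gamma+20L/n.$$

*Proof.* Nonnegativity follows from Lemma B.1. Continuity follows from the formula
$$J(C)=w(C)H(I\mid G\subseteq C)-\sum_{g\subseteq C}w(g)H(I\mid G=g).$$

Let $J'(C)$ be the analogue of $J(C)$ computed from $\nu_O$ with the refined cell $G'$. Let $\tilde R(\nu_O)$ be formula (1) for time $t-1$, evaluated under $\nu_O$, with $G'$ in its first term and $J'$ in its last. Thus $\tilde R$ keeps the old tree and the old partitions in the middle sum.

*Conditioning on $O$.* Put $D(C)=\sum_{g\subseteq C}w(g)\,\mathrm{MI}(I;(O,G')\mid G=g)$. Then
$$\mathbb EJ'(C)=w(C)\big[H(I\mid O,\,G\subseteq C)-H(I\mid O,G',\,G\subseteq C)\big]\le J(C)+D(C).$$
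Since $\mathbb Ew'(A)=w(A)$, Lemma B.1 gives, for every edge $(C,A)$ of $\mathcal T_{t-1}$,
$$\mathbb Ef\big(J'(C)+\delta,w'(A)+\delta\big)\le f\big(J(C)+\delta,w(A)+\delta\big)+10L\,D(C)-J(C)h_A^2.$$
Each cell lies in at most $L^2$ internal nodes, so the sum of $D(C)$ over edges is at most $2L^2D$. In expectation, the first term of (1) falls by $21L^3D$, and the middle sum does not rise. Therefore
$$\mathbb E\tilde R(\nu_O)\le R_{t-1}(\nu)-\Gamma.\tag{4}$$
This argument applies to any finite-valued $O$, at any time index, and also when no cell is refined. In that case (4) gives Jensen's inequality for the regularizer, which proves concavity.

*Rebuilding the tree.* Fix $O$ and compute all entropies under $\nu_O$. Let $2^a$ be the largest power of two dividing $t$, and put $\Delta=H(I\mid G_{t-2^a})-H(I\mid G_t)$.

In passing from $\tilde R$ to $R_t$, the middle term of (1) falls by at least $40L^2\Delta$. The edges of $\mathcal T_{t-2^a}$ keep their contributions. The other old edges, whose contributions are nonnegative, disappear.

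The new internal nodes form at most $a+1\le2L$ layers. Each layer consists of disjoint intervals, each inside a cell of $\mathcal P_{t-2^a}$. Complete a layer to a partition by adding cells of $\mathcal P_t$, and let $G^*$ be the part containing $G_t$. Then
$$\sum_{C\text{ in the layer}}J'(C)=H(I\mid G^*)-H(I\mid G_t)\le\Delta.$$
By Lemma B.1, the new edges contribute at most $10L(4L\Delta+2n\delta)=40L^2\Delta+20L/n$. Hence $R_t(\nu_O)\le\tilde R(\nu_O)+20L/n$. Combining this with (4) finishes the proof. □

### B.2 A good response to every scenario

Let $\mathcal M$ be the set of nondecreasing functions $\mathcal P_{t-1}\to[0,1]$. Fix continuous nondecreasing functions $\psi_i$ on $[0,1]$ with $|\psi_i|\le\gamma_i\le1$. Choose
$$F\in\operatorname*{arg\,min}_{\phi\in\mathcal M}\ \mathbb E\int_0^{\phi(G)}\psi_I(p)\,dp,\qquad\beta(g)=\mathbb E[\psi_I(F(g))\mid G=g],$$
with $\beta(g)=0$ if $w(g)=0$. For weights $\omega$ on the cells, and for a node $C$, define
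$$M(\omega)=\min_{\phi\in\mathcal M}\sum_g\omega(g)\beta(g)\phi(g),\qquad\mathrm{osc}(C)=\min_{b\in\mathbb R}\sum_{g\subseteq C}w(g)\,|\beta(g)-b|.$$
First-order optimality of $F$ says that
$$\sum_gw(g)\beta(g)F(g)=M(w).\tag{5}$$

The next lemma shows that $\beta$ is nearly constant on a node whose cells carry little information about the test.

**Lemma B.3.** *Let $v(C)=\mathbb E[\gamma_I^2\,\mathbf 1\{G\subseteq C\}]$. Then $\mathrm{osc}(C)\le2\sqrt{2v(C)J(C)}$.*

*Proof.* Assume $w(C)>0$. Split $C$ into the level sets $C_1<\dots<C_r$ of $F$. For $q<r$, raising $F$ slightly on $C_q$ keeps it in $\mathcal M$. For $q>1$, so does lowering it. By (5),
$$\sum_{C_q}w\beta\ge0\quad(q<r),\qquad\qquad\sum_{C_q}w\beta\le0\quad(q>1).$$
The function $\bar\psi(p)=\mathbb E[\psi_I(p)\mid G\subseteq C]$ is nondecreasing. Let $a_1\le\dots\le a_r$ be the values of $\bar\psi\circ F$ on these level sets. Put $\eta=\beta-\bar\psi\circ F$, and let $b$ be the point of $[a_1,a_r]$ nearest to zero.

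If $a_q>b$, then $q>1$ and $b\ge0$. Thus
$$w(C_q)(a_q-b)\le w(C_q)a_q\le-\sum_{C_q}w\eta\le\sum_{C_q}w|\eta|.$$
The case $a_q<b$ is symmetric. The triangle inequality now gives $\mathrm{osc}(C)\le2\sum_Cw|\eta|$.

Let $\kappa_i$ be the KL divergence of the law of $G$ given $\{I=i,\,G\subseteq C\}$ from its law given $\{G\subseteq C\}$. Then $\sum_i\nu(i,C)\kappa_i=J(C)$. By the Pinsker and Cauchy–Schwarz inequalities,
$$\sum_Cw|\eta|\le\sum_i\gamma_i\sum_{g\subseteq C}\Big|\nu(i,g)-\nu(i,C)\frac{w(g)}{w(C)}\Big|\le\sum_i\gamma_i\,\nu(i,C)\sqrt{2\kappa_i}\le\sqrt{2v(C)J(C)}.\qquad\square$$

Moving weight inside a node costs nothing when $\beta$ is constant there, however much weight is moved. This is why a binary search by the adversary does no harm.

**Lemma B.4.**
$$M(w)-\mathbb EM(w')\le4\sum_{(C,A)\in\mathcal T_{t-1}}h_A\,\mathrm{osc}(C)+\frac4n.$$

*Proof.* For a node $A$, put $r_A=w'(A)/w(A)$. If $w(A)=0$, give $r_A$ the value of its parent. In all cases $\mathbb Er_A=1$.

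Transform $w$ into $w'$ by processing internal nodes from the root downward. At a node $C$ with children $A$ and $B$, the current weights $\omega$ equal $r_Cw$ on $C$. Replace them by $r_Aw$ on $A$ and $r_Bw$ on $B$, and call the result $\omega'$. We claim that
$$M(\omega)-M(\omega')\le|r_A-r_B|\,\mathrm{osc}(C).\tag{6}$$

Nothing changes if $r_A=r_B$, so suppose $r_A>r_B$. Then $r_B<r_C<r_A$ and
$$(r_C-r_B)\,w(C)=(r_A-r_B)\,w(A).$$
Let $\phi'$ attain $M(\omega')$, and let $\bar\phi$ be its $w$-average on $A$. Define $\phi=\phi'$ outside $C$, and
$$\phi=\frac{r_B\,\phi'+(r_C-r_B)\,\bar\phi}{r_C}\qquad\text{on }C.$$
On the interval $C$, this function is nondecreasing and lies between the extreme values of $\phi'$ on $C$. Hence $\phi\in\mathcal M$. For $g\subseteq C$,
$$\omega(g)\phi(g)-\omega'(g)\phi'(g)=w(g)\Big[(r_C-r_B)\bar\phi-(r_A-r_B)\mathbf 1\{g\subseteq A\}\phi'(g)\Big].$$
These differences sum to zero over $C$, and the bracket has absolute value at most $r_A-r_B$. Multiply by $\beta(g)-b$, sum over $C$, and minimize over $b$. This proves (6).

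We now take expectations, in two cases.

*Both children have $w$-mass at least $\delta$.* Then $|r_A-1|\le2|s_A-1|$. Since $\mathbb Es_A=1$, the Cauchy–Schwarz inequality gives $\mathbb E|s_A-1|\le2h_A$. The same holds for $B$. By (6), the expected cost of the step is at most $4(h_A+h_B)\,\mathrm{osc}(C)$.

*Some child, say $A$, has $w(A)<\delta$.* Since $|\beta|\le1$,
$$M(\omega)-M(\omega')\le\|\omega-\omega'\|_1=2w(A)|r_A-r_C|.$$
The expected cost is then at most $4\delta$.

Summing over the at most $n$ internal nodes proves the lemma. □

**Lemma B.5.** *The function $F$ chosen above satisfies*
$$\mathbb E\big[\psi_I(F(G))(F(G)-y)\big]\le\mathbb E\gamma_I^2+65L^2\,\Gamma+4/n.$$

*Proof.* Put $v=\mathbb E\gamma_I^2$. By (5), the left side equals
$$M(w)-\mathbb E[\beta(G)y]-\mathbb E\Big[\psi_I(F(G))\big(\mathbb E[y\mid I,G]-\mathbb E[y\mid G]\big)\Big].$$
The bit $y$ is a function of $(O,G')$, so $\mathrm{MI}(I;y\mid G)\le D$. By the Cauchy–Schwarz and Pinsker inequalities, the last expectation is at most $\sqrt{vD/2}$ in absolute value.

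Given $O$, the bit $y$ is zero on cells to the left of $S_t$ and one on cells to its right. At most one cell is split. Hence $g\mapsto\mathbb E[y\mid O,G=g]$ agrees on the support of $w'$ with a member of $\mathcal M$. It follows that $\mathbb E[\beta(G)y]\ge\mathbb EM(w')$.

By Lemmas B.3 and B.4, the left side of the lemma is therefore at most
$$\sqrt{vD/2}+\sum_{(C,A)\in\mathcal T_{t-1}}\sqrt{128\,v(C)}\,\sqrt{J(C)h_A^2}+\frac4n.$$
The sum of $v(C)$ over edges is at most $2L^2v$. By the Cauchy–Schwarz inequality, the display is at most
$$\sqrt{\big(\tfrac12+256L^2\big)\,v\,\Gamma}+\frac4n\ \le\ v+65L^2\,\Gamma+\frac4n.\qquad\square$$
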